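# Planning and Execution using Models that are Wrong Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for a robot that plans with an inaccurate model, and cannot be reset, grow with the size of the state space. We remove this dependence in reversible environments, without requiring the model to predict any transition correctly. The robot knows neither the obstacles, nor what its actions do, nor which action reverses which. The model supplies only a metric of subexponential growth in which actions have bounded length. We give a randomized rule that undoes any action in a constant expected number of timesteps. Consequently, every algorithm that uses resets or backtracking can be run without them at a constant-factor cost. This holds in infinite state spaces, and also when a small density of states violates reversibility. In dimension $n$, the robot reaches a goal at distance $D$ in $O(D^n)$ expected timesteps with an arbitrary cost-to-go approximator, which is optimal, and in $O(D)$ timesteps if the approximator has bounded error. We also show that randomization is necessary, that subexponential growth is exactly the right condition for graph metrics, and that reversibility cannot be replaced by the existence of short return paths.

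## I. Introduction

A robot's planning model is rarely accurate, and often cannot be repaired during execution. Vemula et al. [1] showed that the task can be completed regardless. Their algorithm CMAX penalizes transitions found to be incorrectly modeled, and reaches the goal as long as some path avoids them. Its successor CMAX++ [2] assumes an optimistic model instead. The stated bounds are $|\mathbb S|^2$ and $|\mathbb S|^3$ timesteps, for tabular cost-to-go estimates over a state space $\mathbb S$. Three questions remain from [1]. Can anything be guaranteed when every transition is incorrect? Can the guarantee survive function approximation? Can it avoid the dependence on $|\mathbb S|$, which is much weaker in their experiments than in their bounds?

For example, consider an arm whose joint space is discretized into a large lattice, and whose model is the empty lattice. In the real world there are unknown obstacles, and the commands are miswired: each configuration has its own unknown permutation of them. The model still tells the robot which configurations are close together, but it says nothing useful about how to move between them.

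The natural remedy is to try an action and step back if it did not help. However, the robot does not know how to step back. Each attempt can take it to another unfamiliar state, where it faces the same problem. Any deterministic strategy can be led across the whole state space in this way, even when the goal is one action away. Acting uniformly at random does not help, since the mean return time then equals the number of reachable states.

In this work, we show that the robot can step back in constant expected time. It acts at random, and occasionally an action happens to reverse the previous one. At that moment the robot knows one useful fact: how to repeat the previous move. Repeating it with the right probability makes an exponentially decaying distribution around the target *exactly* stationary, whatever the obstacles and the wiring (Theorem IV.1).

From this rule we build REWIND, which removes resets from any algorithm and tolerates sparse irreversible transitions (Theorem IV.2). It answers all three questions for these environments (Theorem IV.3). Hard instances then show what fails when each hypothesis is dropped (Theorem V.1).

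## II. Preliminaries

We use the deterministic shortest path setting $M=(\mathbb S,\mathbb A,\mathbb G,f,c)$ of [1]. The state space $\mathbb S$ is finite or countably infinite, there are $A=|\mathbb A|\ge2$ actions, $\mathbb G$ is the set of goals, and $f:\mathbb S\times\mathbb A\to\mathbb S$ is the dynamics. Costs lie in $[0,1]$, so we simply count timesteps. Execution stops at a goal, and we do not make goals absorbing in $f$.

Let $V^*(s)$ be the least number of actions leading from $s$ to a goal. The start state is $s_1\notin\mathbb G$, and $D=V^*(s_1)<\infty$. A *transition* is a pair $(s,a)$, with *tail* $s$ and *head* $f(s,a)$.

**Definition II.1 (Reversibility).** Let $m(s,s')$ be the number of actions leading from $s$ to $s'$. A state $s$ is *regular* if $m(s,s')=m(s',s)\le1$ for every $s'\neq s$, and *irregular* otherwise. The environment is *reversible* if all states are regular.

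Thus a reversible environment is an undirected simple graph. At each state, actions are assigned to the incident edges arbitrarily, and any remaining actions do nothing. Unknown walls, non-operational joints and miswired commands all preserve reversibility.

**Definition II.2 (Backtracking algorithm).** A *backtracking algorithm* may, at any time, either execute an action or *retract* its latest unretracted action. A retraction returns it, at no cost, to the state where that action was taken. We write $T$ for the number of actions it executes before stopping.

Retracting all actions is a reset to $s_1$, so every episodic algorithm is a backtracking algorithm.

## III. Problem Setup

The robot observes its current state and acts along a single trajectory. It does not know $f$, and it has no resets or retractions. It has a model $\hat f$, which may differ from $f$ on every transition, and a metric $d$ on $\mathbb S$, such as distance in the model's transition graph. Let $B(s,r)$ be the closed ball of radius $r$ around $s$, and let $v(r)=\sup_s|B(s,r)|$.

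**Assumption III.1 (Bounded motion).** The robot knows a number $\lambda\ge1$ such that $d(s,f(s,a))\le\lambda$ for all $(s,a)$.

For instance, if modeled moves have length at most $1$ and discrepancies are at most $\xi$, then $\lambda=1+\xi$ works. Here $\xi$ may exceed the length of a move, and no low-level controller is assumed to correct it.

**Assumption III.2 (Subexponential growth).** The function $v$ is finite, and $r^{-1}\log v(r)\to0$ as $r\to\infty$.

This assumption concerns only the model. It holds for every subset of a lattice of fixed dimension.

## IV. Approach

### A. Tilted Random Actions

Let $\theta=1-1/A$. Suppose that $w:\mathbb S\to(0,\infty)$ satisfies $w(s')\ge\theta w(s)$ whenever a transition joins $s$ and $s'$ in either direction. We want the robot to spend time in proportion to $w$. A Metropolis walk would do this by rejecting moves, but rejecting a move requires undoing it. We use the following step instead.

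> **Tilted step.** The robot is at $s$ and remembers a transition $(p,a)$ with head $s$.
> 1. Execute a uniformly random action $b$, and observe the new state $s'$.
> 2. If $s'=p$ and $w(p)<w(s)$, then with probability $A\,(1-w(p)/w(s))$ *redo*: execute $a$ to return to $s$, and keep $(p,a)$ in memory.
> 3. If there was no redo, replace the remembered transition by $(s,b)$.

The condition on $w$ ensures that the redo probability is at most $1$. A tilted step takes at most two timesteps, and the remembered transition evolves as a Markov chain.

**Lemma IV.1.** In a reversible environment, $\mu(p,a)=w(f(p,a))$ is an invariant measure of this chain.

The proof is given in Appendix A. Exactness matters here. A general tendency to move toward the target would be hard to use, because unknown obstacles can create dead ends at every scale. The invariant measure accounts for all of them at once.

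### B. Warm Up: Reversible Environments

> **Algorithm 1: UNDO$(x,a)$.** The robot is at $f(x,a)$.
> 1. Set $w(s)=\theta^{\,d(x,s)/\lambda}$, and remember $(x,a)$.
> 2. Take tilted steps until the robot is at $x$.

**Theorem IV.1.** In a reversible environment satisfying Assumption III.1, the expected number of timesteps taken by UNDO$(x,a)$ is at most
$$4A\,Z(x),\qquad\text{where } Z(x)=\sum_{s\in\mathbb S}\theta^{\,d(x,s)/\lambda}.$$
Under Assumption III.2, $Z(x)\le\bar Z:=\sum_{j\ge0}v(\lambda(j+1))\theta^j<\infty$ for every $x$. Consequently, every backtracking algorithm can be run without retractions or resets in at most $(1+4A\bar Z)\,\mathbb E[T]$ expected timesteps.

The proof is given in Appendix B. For $\mathbb S\subseteq\mathbb Z^n$ with the $\ell_1$ metric, we have $Z(x)\le(1+2A\lambda)^n$. The bound does not depend on $|\mathbb S|$, the obstacles, or the number of incorrect transitions.

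### C. Environments with Irreversible Transitions

An icy cell that makes the robot overshoot breaks reversibility, and with it Lemma IV.1. We now allow such states, provided that recovery is physically possible.

**Assumption IV.1.** The robot knows a number $L$ such that every action can be undone by some sequence of at most $L$ actions. It does not know these sequences.

Reversible environments satisfy this with $L=1$. Our algorithm cuts UNDO off at a fixed radius $\rho$ and a fixed number $J$ of tilted steps. If the attempt fails, the moves that it made become new transitions to undo.

> **Algorithm 2: REWIND.** Run a backtracking algorithm, keeping a stack of transitions that forms a walk from $s_1$ to the current state.
> 1. When it requests action $a$ at state $s$, execute $a$ and push $(s,a)$.
> 2. When it requests a retraction, note the height of the stack. Until the stack is lower than that, make an *attempt* on its top entry $(x,a)$:
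>    - If a return route for $(x,a)$ is stored, replay it and pop.
>    - Otherwise make a *live* attempt. Run UNDO$(x,a)$ until the robot reaches $x$, leaves $B(x,\rho)$, or has taken $J$ tilted steps. If it reached $x$, store the executed actions as the return route and pop. If not, erase the loops from the walk just made and push the remaining transitions in order.

**Theorem IV.2.** Suppose Assumptions III.1, III.2 and IV.1 hold. There are constants $\rho,J,C$, depending only on $A,\lambda,L$ and $v$, such that the following holds for every backtracking algorithm.

Suppose that, for all $t$, every trajectory of $t$ timesteps from $s_1$ visits at most $k+t/(2C)$ distinct irregular states. Then REWIND completes the run in at most
$$2C\,(\mathbb E[T]+k)$$
expected timesteps. Furthermore, if the environment is reversible and $T\le T_0$ always, then for every $u\ge CT_0$ the run exceeds $u$ timesteps with probability at most $e^{-u/C}$.

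The proof is given in Appendix C. The hypothesis allows any finite number of arbitrarily placed irregular states, together with infinitely many bounded patches that are far enough apart. The robot need not know $k$. Model errors that preserve reversibility do not enter the bound.

### D. Planning with Function Approximation

Let $V:\mathbb S\to[0,\infty)$ be any cost-to-go estimate, such as a neural network trained in the model. It need not be admissible or consistent, and we never update it. Its *exit distance* $\ell\in\{1,2,\dots,\infty\}$ is the least number such that, from every non-goal state $s$, some sequence of at most $\ell$ real actions reaches a goal or a state $y$ with $V(y)\le V(s)-1$.

With retractions available, we can execute a version of enforced hill-climbing [3] in the real world.

> **Algorithm 3.** For $j=0,1,2,\dots$, run CLIMB$(V)$ for $2^j$ actions and reset, then run CLIMB$(0)$ for $2^j$ actions and reset. Stop on reaching a goal.
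>
> **CLIMB$(V)$:**
> 1. Let the *anchor* $x$ be the current state.
> 2. For $r=1,2,4,\dots$, run a fresh depth-first search from $x$ inside $B(x,\lambda r)$. Try each action once at each state found. Retract at once if the action leaves the ball or reaches a state already found in this search.
> 3. As soon as the robot is at a state $y$ with $V(y)\le V(x)-1$, abandon the search and go to step 1.

**Theorem IV.3.** Suppose Assumption III.1 holds and $v(r)\le\kappa r^n$ for all $r\ge1$, where $n\ge1$. As a backtracking algorithm, Algorithm 3 reaches a goal within
$$T_0=16A\kappa(2\lambda)^n\min\{(V(s_1)+1)\,\ell^n,\ D^n\}$$
actions. Hence, without resets or retractions, the robot reaches a goal in $O(T_0)$ expected timesteps in every reversible environment, and in $O(T_0+k)$ under the hypotheses of Theorem IV.2.

The proof is given in Appendix D. The robot need not know $\ell$ or $D$. For reversible environments with $A,\lambda,\kappa,n$ fixed, we obtain the following expected times.

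- **Any estimate.** The time is $O(D^n)$.
- **An estimate close to the truth.** If $|V-V^*|\le\epsilon$, then following an optimal path shows that $\ell\le\lceil2\epsilon+1\rceil$. The time is $O((D+\epsilon)(1+\epsilon)^n)$.
- **An estimate close to the model.** Let $\hat V$ be the model's distance to the goal, and suppose $|V-\hat V|\le\epsilon$. Suppose each modeled move can be reproduced by some unknown sequence of at most $L'$ real actions. Then $\ell\le L'\lceil2\epsilon+1\rceil$, and for fixed $\epsilon$ and $L'$ the time is $O(\hat V(s_1))$.

In the last case, execution is longer than the model's own plan by only a constant factor, although every prediction of the model may be wrong.

## V. Hard Instances

**Theorem V.1.**

**(a) Randomization is necessary.** Let the model be a path with states $0,\dots,N$. For every deterministic algorithm, there is a reversible environment with $A=2$, $\lambda=1$ and $D=1$ in which it takes at least $2N-1$ timesteps.

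**(b) Subexponential growth is necessary.** Let $d$ be the path metric of a connected graph of bounded degree, let $\lambda$ be a positive integer, and let $A=v(\lambda)$. Fix a goal $x$. Over reversible environments satisfying Assumption III.1, and start states with $D=1$, every randomized algorithm has worst-case expected time at least
$$\frac1A\sum_{s\ne x}2^{-d(x,s)/\lambda}.$$
If Assumption III.2 fails, then for some $\lambda$ the supremum of this expression over $x$ is infinite.

**(c) Short return paths do not replace reversibility.** There is a directed graph of polynomial growth, with all in-degrees and out-degrees equal to $A$, that satisfies Assumptions III.1 and IV.1 with $\lambda=1$ and $L=3$ and has the following property. For every randomized algorithm, even one that knows the graph, there is an assignment of actions to edges under which $D=1$ and the goal is never reached with probability at least $1/2$.

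**(d) The exponent $n$ is optimal.** For the lattice $\mathbb Z^n$ with $n\ge2$ and unknown walls, every randomized algorithm needs $\Omega(D^n)$ expected actions in the worst case, even with retractions.

The proof is given in Appendix E. Together, Theorem IV.1 and part (b) give a characterization. For the path metric of a bounded-degree graph, *actions in reversible environments can be undone in uniformly bounded expected time, for every $A$ and $\lambda$, if and only if the growth is subexponential.* For $\mathbb Z^n$ with $\lambda=1$, the lower bound is $(3^n-1)/(2n+1)$, so the constant in Theorem IV.1 must be exponential in the dimension.

## VI. Related Work

The closest works are CMAX [1] and CMAX++ [2], which build on real-time search [4, 5] and on the episodic approach of Jiang [6]. They do not assume reversibility, and their bounds grow with $|\mathbb S|$. Theorem V.1(a) shows that this is unavoidable for deterministic methods. It is a form of the familiar observation that real-time search can be led astray forever in an infinite space [7].

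Earlier bounds that are independent of $|\mathbb S|$ give the agent additional abilities. Whitehead [8] uses a critic or a teacher, and Lim and Auer [9] use a reset action. Graph exploration algorithms [10, 11] are told which edge leads back. Böckenhauer et al. [12] withhold that information, but let the agent see marks on neighboring vertices. Eysenbach et al. [13] learn reset policies empirically. Martinsson and Uitto [14] study a different error model, with independent random faults in a fixed sequence of moves.

Azar et al. [15], and later Haslegrave et al. [16], show that occasional control over a random walk can greatly increase the stationary probability of a target. Their controller can choose any neighbor, whereas ours can only repeat a move after an accidental reversal. The tilted step borrows the weight ratio of Metropolis et al. [17] and the idea of lifting a chain by remembering a direction [18]. Its analysis uses Kac's return-time argument [19].

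Hill-climbing with exit distances comes from classical planning [3, 20]. Searching regions of increasing size, and lower bounds like part (d), are known for robots that can control their motion [21, 22]. The argument for part (b) resembles the analysis of rotor walks on trees [23], and the graph in part (c) is modeled on Laakso's spaces [24]. To our knowledge, the tilted step, the constant-factor removal of resets, the growth characterization and part (c) are new.

## VII. Discussion and Conclusion

In a reversible environment, a model that mispredicts every transition can still be enough for efficient execution. Its notion of distance gives the robot the ability to backtrack, and an approximate cost-to-go then leads it to the goal.

The results have limitations. They require deterministic dynamics and exact observation of discrete states. The constants are large in high dimensions, the tolerated density of irregular states is small, and we have not evaluated the algorithms experimentally. Persistent drift, as with the spring-loaded door of [1], is not covered. Theorem V.1(c) shows that drift cannot be handled in general, but its graph is far from a Euclidean lattice. Determining which drifts can be overcome in Euclidean state spaces remains open.

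## Appendix

In the upper bounds we ignore any goal met while undoing an action, since stopping there only shortens the run.

### A. Proof of Lemma IV.1

Fix a transition $(s,b)$ with head $s'$. We compute the mass it has after one step from $\mu$.

By reversibility, the number of transitions with head $s$ is $\sum_p m(p,s)=\sum_p m(s,p)=A$. Each has mass $w(s)$ and draws $b$ with probability $1/A$. Without redos, $(s,b)$ would therefore receive mass $w(s)$. There are three cases.

- If $w(s')=w(s)$, which includes $s'=s$, then no redo affects $(s,b)$.
- If $w(s')<w(s)$, a redo can prevent the chain from moving to $(s,b)$. This happens only when the remembered transition is the unique one from $s'$ to $s$. The mass lost is
$$w(s)\cdot\frac1A\cdot A\Big(1-\frac{w(s')}{w(s)}\Big)=w(s)-w(s').$$
- If $w(s')>w(s)$, a redo can keep the chain at $(s,b)$. This requires drawing the unique action from $s'$ to $s$. The mass gained is
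$$w(s')\cdot\frac1A\cdot A\Big(1-\frac{w(s)}{w(s')}\Big)=w(s')-w(s).$$

In each case the resulting mass is $w(s')=\mu(s,b)$. ∎

### B. Proof of Theorem IV.1

Assume $Z(x)<\infty$. By Assumption III.1 and the triangle inequality, the weight in Algorithm 1 satisfies the condition of Section IV-A. Every state is the head of $A$ transitions, so $\mu$ has total mass $AZ(x)$. The initial transition $e_0=(x,a)$ has $\mu(e_0)\ge\theta\ge1/2$.

Let $(X_j)$ be the chain, continued forever, and let $\tau$ be its first return time to $e_0$. For every transition $e$,
$$\mu(e_0)\sum_{j\ge0}\Pr\nolimits_{e_0}(X_j=e,\ \tau>j)\le\mu(e).\tag{1}$$
To see this, start the chain from the measure $\mu$ and fix a time $i$. For $j=0,\dots,i$, consider the event that $X_i=e$ and that the last visit to $e_0$ up to time $i$ was at time $i-j$. These are disjoint subsets of $\{X_i=e\}$, which has measure $\mu(e)$. The $j$th has measure $\mu(e_0)\Pr_{e_0}(X_j=e,\tau>j)$. Letting $i\to\infty$ proves (1).

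Summing (1) over $e$ gives
$$\mathbb E_{e_0}[\tau]\le2AZ(x).\tag{2}$$
Since $w$ is largest at $x$, no redo occurs from $e_0$. The chain can therefore return to $e_0$ only after the robot has arrived at $x$. So UNDO takes fewer than $\tau$ tilted steps, and at most $4AZ(x)$ expected timesteps.

Grouping states by $\lfloor d(x,s)/\lambda\rfloor$ gives $Z(x)\le\bar Z$, and this series converges under Assumption III.2. Finally, implement each retraction by UNDO with fresh randomness. There are at most $T$ retractions, and each has conditional expected duration at most $4A\bar Z$. ∎

### C. Proof of Theorem IV.2

**Parameters.** By Assumption III.2 we can choose $\rho\ge\lambda L$ such that, with $N=v(\rho)$ and $\delta=1/(2N+2)$,
$$2AN\theta^{\rho/\lambda}\le\delta/2.$$
Choose an integer $J\ge\max\{L,4A\bar Z/\delta\}$. A live attempt on $(x,a)$ executes actions only at states in $B(x,\rho)$. A failed attempt therefore pushes at most $N$ transitions. Every attempt, live or replayed, takes at most $2J$ timesteps.

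**One attempt in a reversible environment.** By (2) and Markov's inequality, the attempt runs out of steps with probability at most $2A\bar Z/J\le\delta/2$. To leave the ball, the chain must visit, before time $\tau$, a transition with tail inside the ball and head outside it. There are at most $AN$ of these, each of mass at most $\theta^{\rho/\lambda}$. By (1), this has probability at most $2AN\theta^{\rho/\lambda}\le\delta/2$. So the attempt fails with probability at most $\delta$.

**One attempt in general.** Call a live attempt *disturbed* if it executes an action at an irregular state. Define $f_0$ by keeping a transition from $s$ to $s'\neq s$ when $m(s,s')=m(s',s)=1$, and turning all other transitions into self-loops. Then $f_0$ is reversible, satisfies Assumption III.1, and agrees with $f$ at regular states.

If $f_0(x,a)\ne f(x,a)$, then $f(x,a)$ is irregular and the attempt is disturbed immediately. Otherwise we can couple the attempts in $f$ and $f_0$ until the former is disturbed. Thus, conditionally on the past,
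$$\Pr(\text{the attempt fails and is not disturbed})\le\delta.\tag{3}$$

Also, every live attempt succeeds with conditional probability at least $A^{-L}$. Indeed, a shortest route from $f(x,a)$ to $x$ has at most $L\le J$ actions and stays in $B(x,\rho)$. It visits distinct states, so drawing its actions triggers no redo.

**Counting attempts.** A *round* is one requested action or one attempt. Consider the first $i$ rounds, or the whole run if it is shorter. In them, let $t$ be the number of timesteps, $R$ the number of attempts, $F$ the number of failed attempts, $H$ the number of disturbed attempts, and $K$ the number of distinct irregular states visited. All of these are bounded for fixed $i$.

Every successful attempt pops one entry, and at most $T+NF$ entries are pushed. Hence
$$R\le T+(N+1)F.\tag{4}$$
By (3), $\mathbb EF\le\delta\,\mathbb ER+\mathbb EH$. Since $(N+1)\delta=1/2$, we get
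$$\mathbb ER\le2\,\mathbb ET+2(N+1)\,\mathbb EH.$$

Mark a transition once an attempt on it has been disturbed, and let $Q$ be the number of marked transitions. The tail of a marked transition is within distance $\rho$ of a visited irregular state, so $Q\le ANK$.

Let $W$ count the live attempts on transitions that were already marked, so that $H\le Q+W$. Each such attempt succeeds with conditional probability at least $A^{-L}$. At most one live attempt per transition succeeds, because its route is then stored. Therefore $A^{-L}\,\mathbb EW\le\mathbb EQ$, and
$$\mathbb EH\le(1+A^L)AN\,\mathbb EK.$$

Since $t\le T+2JR$, it follows that $\mathbb Et\le C(\mathbb ET+\mathbb EK)$ for every
$$C\ge1+4J(N+1)(1+A^L)AN.$$
Substituting $K\le k+t/(2C)$ gives $\mathbb Et\le2C(\mathbb ET+k)$. Now let $i\to\infty$. When $\mathbb ET<\infty$, the bound on $\mathbb ER$ is also uniform in $i$, so the run finishes almost surely. Monotone convergence gives the first claim.

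**The tail bound.** In a reversible environment, each attempt fails with conditional probability at most $\delta$. Suppose there are at least $r\ge4T_0$ attempts. By (4), the first $r$ include at least $(r-T_0)/(N+1)\ge3\delta r/2$ failures. By the Azuma–Hoeffding inequality, this has probability at most $e^{-\delta^2r/2}$.

Take $C$ also to be at least $8J/\delta^2$, which exceeds $16J$. A run longer than $u\ge CT_0$ timesteps has at least $u/(4J)\ge4T_0$ attempts. Its probability is therefore at most $e^{-\delta^2u/(8J)}\le e^{-u/C}$. ∎

### D. Proof of Theorem IV.3

The search with parameter $r$ executes at most $A\,v(\lambda r)\le A\kappa(\lambda r)^n$ actions. Every sequence of at most $r$ actions from $x$ stays in $B(x,\lambda r)$. So, unless it is abandoned first, the search visits every state within $r$ actions of $x$.

The robot therefore finds a goal or a new anchor with some $r<2\ell$. Summing over powers of two, each anchor costs at most $2A\kappa(2\lambda\ell)^n$ actions. There are at most $V(s_1)+1$ anchors, since $V$ is nonnegative and drops by at least $1$ between them. Similarly, CLIMB$(0)$ has one anchor and reaches a goal within $2A\kappa(2\lambda D)^n$ actions.

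Let $U$ be the smaller of the two totals. Algorithm 3 stops by the first $j$ with $2^j\ge U$, having executed at most $2(1+2+\dots+2^j)<8U=T_0$ actions. The remaining claims follow from Theorems IV.1 and IV.2. ∎

### E. Proof of Theorem V.1

**Part (a).** Let the goal be $0$ and the start be $1$. At each of the states $1,\dots,N-1$, let the first action that the algorithm tries move right, and let the other move left. Each endpoint has one inward action and one self-loop. The algorithm is deterministic, so this defines a fixed reversible environment. The robot takes $N-1$ timesteps to reach state $N$, and needs at least $N$ more. ∎

**Part (b).** Give each state the depth $h(s)=\lceil d(x,s)/\lambda\rceil$. Give each $s\ne x$ a parent of depth $h(s)-1$ within distance $\lambda$, chosen along a shortest path to $x$. This defines a tree with degrees less than $A$. Pad each state with self-loops, and assign actions to its $A$ outgoing edges uniformly at random, independently across states.

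The same law is obtained by giving each state an independent uniform ordering of its outgoing edges, and assigning the $i$th distinct action tried there to the $i$th edge.

Start the robot at a child $y$ of $x$, and let $s$ lie in the subtree of $y$. Suppose that at every state on the path from $y$ to $s$, other than $s$, the edge toward $s$ precedes the edge to the parent. This has probability $2^{-(h(s)-1)}\ge2^{-d(x,s)/\lambda}$.

On this event, the robot cannot reach $x$ without visiting $s$. Before using the parent edge at $y$, it must enter the next state on the path. It can come back only by that state's parent edge, and the argument repeats. The expected time from $y$ is thus at least the sum of $2^{-d(x,s)/\lambda}$ over the subtree of $y$. There are at most $A$ choices of $y$, which gives the bound.

For a path metric, $v(r+r')\le v(r)v(r')$ for integers $r,r'$. If Assumption III.2 fails, Fekete's lemma gives $\gamma>0$ with $v(r)\ge e^{\gamma r}$ for all integers $r\ge1$. Choose $\lambda$ with $e^{\gamma\lambda}\ge4$. For each $h$, some $x$ has $|B(x,\lambda h)|\ge4^h$. Its sum is at least $(4^h-1)2^{-h}$, which is unbounded in $h$. ∎

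**Part (c).** Let $q=2^{16}$. A state is a pair $(t,z)$, where $t\in\mathbb Z$ is its *layer* and $z=(z_0,z_1,\dots)$ is a finitely supported string of digits in $\{0,\dots,q-1\}$. Let $\nu(j)$ be the exponent of $2$ in $j$, with $\nu(0)=0$. Each state $(t,z)$ has $A=q+1$ outgoing edges, one of each *type*:

- *back*, which leads to $(t-1,z)$;
- *forward $c$*, for each digit value $c$, which leads to layer $t+1$ and sets digit $\nu(t+1)$ to $c$.

All in-degrees are $q+1$. A back move is undone by one forward move. A forward move is undone by moving back, forward with the old digit value, and back again.

Let $d$ be the undirected path metric. On $2r$ consecutive integers, $\nu$ takes at most $\log_2(2r)+2$ values. Hence $v(r)\le(2r+1)q^{\log_2(2r)+2}$ for integers $r\geq1$, which is polynomial in $r$.

The start is $(1,0)$ and the goal is $(0,0)$. Assign actions to types uniformly at random, independently across states.

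For $1\le j\le h$, a *$(j,h)$-cell* is a maximal set of states in layers $j,\dots,h$ whose strings agree outside the positions $\nu(j+1),\dots,\nu(h)$. While the robot stays in these layers, it stays in one cell.

*Claim.* Suppose the robot's first visit to a $(t,H)$-cell occurs in layer $t$. Conditionally on the history up to that visit, it then reaches layer $t-1$ before layer $H$ with probability at most $1/2$.

Taking $t=1$ and $H\to\infty$ shows that the goal is never reached with probability at least $1/2$. The same then holds for some fixed assignment, as required.

We prove the claim by induction on $H-t$. The case $H=t$ is immediate. For $t\le m<H$, let $F_m$ be the event that the robot goes on to reach layer $t-1$, and that the highest layer it visits on the way is $m$. The cell was unvisited, so $\Pr(F_t)\le1/(q+1)$.

Fix $m>t$ and put $h=m+1$. We follow the robot until it reaches layer $t-1$ or layer $h$.

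*Step 1: chains of cells.* Call $j\in\{t+1,\dots,m\}$ *splitting* if $\nu(j)\notin\{\nu(j+1),\dots,\nu(h)\}$, and let $g$ be the number of splitting indices. Then $\nu$ takes exactly $g+1$ values on $t+1,\dots,h$. On any $2^i$ consecutive positive integers, it takes the values $0,\dots,i-1$ and one value at least $i$. Therefore
$$g\ge\lfloor\log_2(h-t)\rfloor\ge1.\tag{5}$$

Let $C_t$ be the $(t,h)$-cell in which the robot starts. A $(j-1,h)$-cell contains $q$ different $(j,h)$-cells if $j$ is splitting, and one otherwise. So there are $q^g$ chains $C_t\supset C_{t+1}\supset\dots\supset C_m$ in which $C_j$ is a $(j,h)$-cell. Fix a chain, and let $E$ be the event that $F_m$ occurs and the robot visits $C_m$.

For splitting $j$, let $U_j$ be the set of states of $C_{j-1}$ in layer $j-1$. The type of a forward move from $U_j$ determines which $(j,h)$-cell it enters. Let $c_j$ be the type that enters $C_j$, and call the other $q-1$ cells *siblings*. The siblings, over all splitting $j$, are pairwise disjoint and initially unvisited.

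*Step 2: the robot is unlikely to return from many siblings.* Each sibling is first entered in its lowest layer. By induction, the robot leaves it without reaching layer $h$ with conditional probability at most $1/2$. These first stays occupy disjoint time intervals. Hence
$$\Pr(F_m\text{ occurs and at least }32g\text{ siblings are entered})\le2^{-32g}=q^{-2g}.\tag{6}$$

*Step 3: the robot is unlikely to return after entering few siblings.* Reveal the type of each action when it is first tried. At a state of $U_j$, this type is uniform among those not yet seen at that state, and these include all types not yet seen anywhere in $U_j$. So, given that the type is new to $U_j$, it is uniform among the new types. We can therefore generate the run from independent uniform permutations $\pi_j$ of the $q+1$ types, where $\pi_j$ gives the order in which types first appear in $U_j$.

Let $R_j$ be the larger of the positions of *back* and $c_j$ in $\pi_j$. On $E$, both types are used in $U_j$, because the robot enters $C_j$ and leaves $C_{j-1}$ without reaching layer $h$. It thus uses the first $R_j$ types, and in total enters at least $\sum_j(R_j-2)$ siblings.

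The $R_j$ are independent, with $\Pr(R_j=r)=2(r-1)/(q(q+1))$ for $2\le r\le q+1$. For $\zeta=2^{-1/8}$,
$$\mathbb E\,\zeta^{R_j-2}\le\frac{2}{q^2(1-\zeta)^2}\le\frac{291}{q^2}.$$
Markov's inequality gives
$$\Pr\Big(\sum_j(R_j-2)\le32g\Big)\le\zeta^{-32g}\Big(\frac{291}{q^2}\Big)^g=\Big(\frac{4656}{q^2}\Big)^g.\tag{7}$$

*Step 4: summing.* By (6) and (7), $\Pr(E)\le(4657/q^2)^g$. Summing over the $q^g$ chains gives $\Pr(F_m)\le(4657/q)^g\le8^{-g}$. At most $2^i$ values of $m$ have $\lfloor\log_2(m+1-t)\rfloor=i$. So (5) yields
$$\sum_{m=t}^{H-1}\Pr(F_m)\le\frac1{q+1}+\sum_{i\ge1}2^i8^{-i}=\frac1{q+1}+\frac13<\frac12.$$
This proves the claim. ∎

**Part (d).** Let actions have their usual directions, with blocked actions doing nothing. Fix $N\ge1$. Open all edges inside each slab $\{j\}\times\{1,\dots,N\}^{n-1}$, for $1\le j\le2N$. Also open the two lines $\{(j,0,1,\dots,1)\}$ and $\{(j,N+1,1,\dots,1)\}$, where $1\le j\le2N$. Join each even slab to the first line and each odd slab to the second. Put the start on the first line and the goal on the second.

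Finally, open one uniformly random edge among the $(2N-1)N^{n-1}$ edges between consecutive slabs, and block all other edges. Then $D=O(nN)$. The robot must cross the random edge. Until it tries that edge, it learns only that the candidates it has tried are blocked. It therefore executes at least $N^n/2=\Omega(D^n)$ actions in expectation. ∎
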